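# THE EXCEPTIONAL SET OF A DUAL OPTIMALITY CRITERION IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual optimality criterion of Ben-Tal and Charnes needs no constraint qualification, but it assumes that the cones of directions of constancy are closed. We determine how large the set of points violating this assumption can be, for a differentiable convex function on $\mathbb R^n$. By a theorem of Larman it is a null set. We prove that the part of it where the function has growth of order $q\ge2$ has Hausdorff dimension at most $n-2/q$, and that this bound is attained for all $n\ge3$ and $q\ge2$. Without a growth condition the set can have dimension $n$ (for $n\ge3$) and can fail to be Borel (for $n\ge4$), even for $C^\infty$ functions.

## 1. INTRODUCTION

Let $f^0,\dots,f^p$ be differentiable convex functions on $\mathbb R^n$, and let (P) be the problem

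$$\text{Min } f^0(x)\quad\text{s.t.}\quad f^k(x)\le0,\ \ k=1,\dots,p .$$

Optimality in (P) was characterized without a constraint qualification in [4], by means of the cones of directions of constancy. Ben-Tal and Charnes [5] derived from this a multiplier rule which is valid when the cones are closed. They gave an example in which it fails, and suggested that it may nevertheless cover most cases of practical interest. We ask how large the set of exceptions can be.

Closedness is exactly what the rule requires of a constraint (Theorem 1), so the question concerns a single convex function. An exceptional point lies under the relative boundary of a flat piece of the graph. Larman [11], settling a conjecture of Klee and Martin [10], proved that these boundaries form a null set; another proof is in [6]. Since there may be uncountably many flat pieces, the dimension of their boundaries says little about the dimension of the union. We know of no earlier estimate of the latter.

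The main result gives the sharp estimate in terms of the order of growth of the function away from its flat pieces (Theorems 2 and 4). It covers corners of every codimension. Thus it refines Larman's theorem and also contains the Anderson–Klee estimate [2] for the corners of one convex body. The upper bound uses the cap covering method of Ewald, Larman and Rogers [7]. The examples come from a construction of convex functions with prescribed parallel flat pieces (Theorem 3). The case of a single piece is due to Azagra and Ferrera [3].

The construction also yields two thresholds. The exceptional set is nowhere dense for $C^2$ functions, whereas for $n\ge3$ a function with Lipschitz gradient can have an exceptional set of dimension $n$ in every ball (Theorem 5). The set is Borel for all functions if, and only if, $n\le3$ (Theorem 6).

## 2. EXCEPTIONAL POINTS

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. Its cone of directions of constancy at $x$ is

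$$D(x)=\{d:\ f(x+\alpha d)=f(x)\text{ for all small }\alpha>0\}.$$

Let $x^*$ be feasible for (P), let $P^*$ be the set of binding constraints, and let $D_k$ be the cone of $f^k$ at $x^*$. Put $D^+=\{z: z\cdot d\ge0\text{ for all }d\in D\}$. The dual system of [5] is

$$(DG,\theta)\qquad \nabla f^0(x^*)+\sum_{k\in P^*}y_k\nabla f^k(x^*)\in\theta\sum_{k\in P^*}\big(D_k^+\cap[-y_k,y_k]^n\big),\qquad y_k\ge0 .$$

It is *subconsistent* if it can be satisfied with arbitrarily small residuals. Theorem 2 of [5] states that, if the $D_k$ are closed, $x^*$ is optimal exactly when $(DG,\theta)$ is subconsistent for all small $\theta>0$. If the $D_k$ are polyhedral, "subconsistent" may be replaced by "consistent". Accordingly we put

$$N(f)=\{x: D(x)\text{ is not closed}\},\qquad M(f)=\{x: D(x)\text{ is closed but not polyhedral}\}.$$

Neither hypothesis can be weakened.

**Theorem 1.** Consider the programs with a linear objective, the constraint $f(x)\le f(x^*)$ and finitely many affine constraints, for which $x^*$ is optimal.

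(i) If $x^*\in N(f)$, then for one of them $(DG,\theta)$ is subconsistent for no $\theta>0$.

(ii) If $x^*\in M(f)$, then for one of them $(DG,\theta)$ is consistent for no $\theta>0$.

*Proof.* Write $D=D(x^*)$. Let $L$ be a subspace of $\operatorname{span}D$, so that $\nabla f(x^*)\in L^\perp$. Impose $x-x^*\in L$ by pairs of affine inequalities, and minimize $c\cdot x$. By convexity every feasible $x$ satisfies $x-x^*\in D\cap L$. The gradients and the cones $D_k^+$ of the affine constraints lie in $L^\perp$. Hence consistency implies $c\in D^++L^\perp$, and subconsistency implies $c\in\operatorname{cl}(D^++L^\perp)$.

For (i) take $d\in\operatorname{cl}D\setminus D$, $L=\mathbb Rd$ and $c=-d$. Then $x^*$ is optimal. Every $z\in\operatorname{cl}(D^++L^\perp)$ has $z\cdot d\ge0$, whereas $c\cdot d<0$.

For (ii) we use Mirkil's theorem [13]: a closed convex cone all of whose projections are closed is polyhedral. Applied to the polar of $D$ within $\operatorname{span}D$, it gives an $L$ for which $D^++L^\perp$ is not closed. Take $c$ in the closure of this set but not in the set. Then $c\cdot d\geq0$ for $d\in D\cap L$, so $x^*$ is optimal. ∎

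We now define the *remainder* and the *contact set* of $f$ at $x$:

$$h_x(z)=f(z)-f(x)-\nabla f(x)\cdot(z-x),\qquad F(x)=\{z:h_x(z)=0\}=\{z:\nabla f(z)=\nabla f(x)\}.$$

With $G(x)=\{z\in F(x):f(z)=f(x)\}$ we have

$$D(x)=\operatorname{cone}(F(x)-x)\cap\nabla f(x)^\perp=\operatorname{cone}(G(x)-x).\tag{1}$$

The remainder of $e^f$ at $x$ is

$$e^{f(x)}\big[h_x(z)+e^{\Delta}-1-\Delta\big],\qquad\Delta=f(z)-f(x),\tag{2}$$

so $G(x)$ is the contact set of $e^f$.

The *corner number* of $x$ is the dimension of the cone

$$\{\nu\in\operatorname{span}(F(x)-x):\ \nu\cdot(z-x)\ge0\text{ for all }z\in F(x)\}.\tag{3}$$

It is zero exactly when $x$ is in the relative interior of $F(x)$.

For real $q\ge2$ we say that $f$ *has order $q$ at $x$* if, for some $c>0$ and all $z$ near $x$,

$$h_x(z)\ge c\operatorname{dist}(z,F(x))^q .\tag{4}$$

This is the usual Hölder error bound. The constant and the neighbourhood may depend on $x$. The function $\max(|x|^2-2,0)^2$ on $\mathbb R^2$, used in Example 2 of [5], has order 2 everywhere, and its set $N(f)$ is a circle.

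## 3. DIMENSION THEOREM

Two lemmas are needed. For a proper closed convex function $\gamma$ let

$$\hat\gamma(w)=\min_z\{\gamma(z)+|w-z|^2\}.$$

This is a finite convex function with Lipschitz gradient [14].

**Lemma 1.** Let $\gamma=\ell+h$, where $\ell$ is affine with gradient $g$ and $h\ge0$. Let $x\in F=\{h=0\}$ and $\hat x=x+g/2$. At $\hat x$ the function $\hat\gamma$ has gradient $g$, contact set $F+g/2$, and remainder at most $|\cdot-\hat x|^2$. If $h\ge c\operatorname{dist}(\cdot,F)^q$ near $x$, with $c>0$ and $q\ge2$, then $\hat\gamma$ has order $q$ at $\hat x$.

*Proof.* Completing the square gives

$$\hat\gamma(w+g/2)=\ell(w)+|g|^2/4+\min_z\{h(z)+|w-z|^2\}.$$

The minimum is nonnegative, vanishes exactly for $w\in F$, and is at most $|w-x|^2$. This proves the first assertion. The minimizer satisfies $|w-z|\le|w-x|$. So for $w$ near $x$ the minimum is at least

$$c\operatorname{dist}(z,F)^q+|w-z|^q\ge2^{1-q}\min(c,1)\operatorname{dist}(w,F)^q.\qquad∎$$

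The next lemma is a form of the cap covering lemma of [7]. Put $A=4n+4$.

**Lemma 2.** Let $U$ be a closed ball and $\delta>0$. Let $X$ be a set such that $B(x,\delta)\subset U$ and $h_x\le|\cdot-x|^2$ for all $x\in X$. Put

$$S_x(a)=\{z\in U:h_x(z)\le a\delta^2\}.$$

There are finitely many convex bodies, of total volume at most $(2A)^n\operatorname{vol}U$, such that for each $x\in X$ one of them, $T$, satisfies

$$S_x(1)\subset T\subset S_x(A^2).\tag{5}$$

*Proof.* Let $c$ be the centroid of $S=S_x(1)$, and call $(S+c)/2$ the core of $x$. Recall that $c+(c-w)/n\in S$ for all $w\in S$ [15, Section 2.3]. Hence, if $z=(s+c)/2$ is in the core and $w\in S$, then

$$w'=z+\frac{z-w}{2n+1}=\frac{(n+1)s+n\,(c+(c-w)/n)}{2n+1}\in S .$$

Suppose $z$ also lies in the core of $y\in X$. The affine function $h_y-h_x$ is at most $\delta^2$ at $z$ and at least $-\delta^2$ at $w'$. Since $w=(2n+2)z-(2n+1)w'$, we get

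$$h_y-h_x\le(A-1)\delta^2\quad\text{on }S_x(1).\tag{6}$$

Thus $S_x(1)\subset S_y(A)$. By convexity,

$$S_y(A)\subset y+A\,(S_y(1)-y).\tag{7}$$

The affine function $h_x-h_y$ is nonnegative at $y$. It is at most $(A-1)\delta^2$ on $S_y(1)$, by (6) with $x$ and $y$ interchanged. By (7) it is at most $A(A-1)\delta^2$ on $S_y(A)$. Therefore $S_y(A)\subset S_x(A^2)$.

Each core lies in $U$ and contains a ball of radius $\delta/2$. So there is a finite maximal family of points $y\in X$ with disjoint cores. Take the corresponding bodies $S_y(A)$. By (7) each has volume at most $(2A)^n$ times that of the core of $y$. ∎

Let $E_j$ be the set of points with corner number at least $j$, and let $E_{j,q}$ be the set of points of $E_j$ at which $f$ has order $q$. Put

$$s(j,q)=\min\Big\{n-\frac{2j}q,\ \frac{(n-j)\,q}2\Big\}.$$

Note that $s(1,q)=n-2/q$ for $n\ge2$.

**Theorem 2.** Let $f$ be convex and differentiable, $1\le j<n$ and $q\ge2$. Then $E_{j,q}$ has $\sigma$-finite Hausdorff measure of dimension $s(j,q)$. Moreover (Larman), $E_1$ is a Lebesgue null set.

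*Proof.* **Reduction.** By Lemma 1 the map $x\mapsto\hat x=x+\nabla f(x)/2$ carries $E_j$ and $E_{j,q}$ into the corresponding sets of $\hat f$. Monotonicity of $\nabla f$ gives $|\hat x-\hat y|\ge|x-y|$, so it suffices to treat $\hat f$. The map is onto, because $w=\hat z$ for the minimizer $z$ defining $\hat f(w)$. We may therefore assume $h_x\le|\cdot-x|^2$ for all $x$.

**Division into classes.** For $x\in E_j$ make the following choices.

* Choose a closed ball $U$ with rational centre and radius, containing $x$ in its interior. If $x\in E_{j,q}$, take $U$ so small that (4) holds on it.
* Choose $j$ independent vectors of the cone (3) as the rows of a matrix $\Lambda_x$. This matrix maps $\operatorname{span}(F(x)-x)$ onto $\mathbb R^j$. Hence there is a $j$-simplex $\Delta_x\subset F(x)\cap U$ on whose direction space $V_x$ the matrix is injective. Multiply $\Lambda_x$ by a positive number so that $|\Lambda_xv|_\infty\ge3|v|$ on $V_x$.
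* Choose a rational matrix $\Lambda$ such that all rows of $\Lambda-\Lambda_x$ have length at most 1.
* Choose a positive integer $a$ with $B(x,1/a)\subset U$ and $\operatorname{vol}_j\Delta_x\ge1/a$. If $x\in E_{j,q}$, require also $c\ge1/a$ in (4).

There are countably many triples $(U,\Lambda,a)$. Fix one, and let $X$ be the set of points to which it was assigned. Below, $C$ denotes constants depending only on the triple and on $n,j,q$.

**Covering by plates.** Let $0<\delta\le\min(\eta,1/a)$, and let $X(\delta,\eta)$ consist of those $x\in X$ for which

$$\operatorname{dist}(z,F(x))\le\eta\quad\text{for all }z\in S_x(A^2).$$

We claim that $X(\delta,\eta)$ is covered by at most $C\delta^{j-n}$ *plates*

$$\{x+v+w:\ v\in V,\ |v|\le C\eta,\ w\perp V,\ |w|\le2\delta\},\tag{8}$$

where the $j$-dimensional subspace $V$ may vary from plate to plate.

Apply Lemma 2 to $X(\delta,\eta)$. Let $T$ be one of the bodies, and let $X_T\neq\emptyset$ be the set of points of $X(\delta,\eta)$ satisfying (5) with this $T$. Fix $x_0\in X_T$, put $V=V_{x_0}$, and let $\pi$ be the orthogonal projection onto $V^\perp$. Since $T\supset\frac12T+\frac12\Delta_{x_0}$, Fubini's theorem gives

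$$\operatorname{vol}_{n-j}(\pi T)\le2^na\operatorname{vol}T .$$

Choose a maximal subset of $X_T$ whose projections are more than $2\delta$ apart. The $\delta$-balls of $V^\perp$ about these projections are disjoint, and they lie in $\pi T$ because $B(x,\delta)\subset S_x(1)$. So the subset has at most $C\delta^{j-n}\operatorname{vol}T$ points. Summing over $T$ gives at most $C\delta^{j-n}$ chosen points.

Let $y\in X_T$. For some chosen $x\in X_T$ we have $y-x=v+w$ with $v\in V$, $w\perp V$ and $|w|\le2\delta$. By (5), $y$ is within $\eta$ of $F(x)$, and $x$ is within $\eta$ of $F(y)$. By (3), all components of $\Lambda_x(y-x)$ are at least $-C\eta$, and all components of $\Lambda_y(y-x)$ are at most $C\eta$. Hence

$$|\Lambda(y-x)|_\infty\le C\eta+|y-x| .$$

On the other hand $|\Lambda v|_\infty\ge|\Lambda_{x_0}v|_\infty-|v|\ge2|v|$. It follows that $2|v|\le C\eta+|v|+C\delta$, so $|v|\le C\eta$. This proves the claim.

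**Counting.** For $\delta\le1/a$ and $\eta=(aA^2\delta^2)^{1/q}\ge\delta$, the set $X\cap E_{j,q}$ lies in $X(\delta,\eta)$. Each plate is covered by $C(\eta/\delta)^j$ balls of radius $\delta$, which makes $C\delta^{-(n-2j/q)}$ balls in all. Each plate also lies in one ball of radius $C\eta$, which makes $C\eta^{-(n-j)q/2}$ balls in all. Letting $\delta\to0$, we see that $X\cap E_{j,q}$ has finite Hausdorff measure in both dimensions.

Finally let $j=1$ and fix $\eta>0$. By (8), $X(\delta,\eta)$ has outer Lebesgue measure at most $C\eta$. By compactness of $U$ these sets increase to $X$ as $\delta\downarrow0$. Outer Lebesgue measure is continuous along increasing sequences, so $X$ has outer measure at most $C\eta$. Now let $\eta\to0$. ∎

**Corollary 2.1.** Let $n\ge2$ and $q\ge2$. The sets $N(f)$ and $M(f)$ are null, and:

(i) the points of $N(f)$ at which $f$ has order $q$ form a set of dimension at most $n-2/q$;

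(ii) for $n\ge4$, the points of $M(f)$ at which $e^f$ has order $q$ form a set of dimension at most $s(3,q)$. This equals $n-6/q$ when $n\ge6$.

*Proof.* Outside $E_1$ the cone $D(x)$ is a subspace, by (1). This gives the first assertion and (i). If the corner number of $x$ for $e^f$ is at most 2, then by (1) the polar of $D(x)$ within its span has dimension at most 2, so $\operatorname{cl}D(x)$ is polyhedral. Hence $M(f)$ lies in the set $E_3$ of $e^f$. ∎

*Remark.* In low dimensions more is true. For $n=2$ and $\nabla f(x)\ne0$, the cone $D(x)$ lies in a line. So $N(f)$ is contained in the boundary of the set of minimizers and has dimension at most 1. For $n\le2$ the set $M(f)$ is empty. For $n=3$ and $x\in M(f)$, the cone $D(x)$ is pointed and three-dimensional. Then $x$ is a minimizer at which the normal cone of the set of minimizers has interior points. These interiors are disjoint, so $M(f)$ is countable.

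## 4. EXTREMAL FUNCTIONS

Write $x=(u,t)\in\mathbb R^k\times\mathbb R^m$, with $k,m\ge1$.

**Theorem 3.** Let $\Omega\subset\mathbb R^k\times\mathbb R^m$ be closed. Suppose its slices $K_t=\{u:(u,t)\in\Omega\}$ are convex and lie in a fixed ball.

(a) There is a convex $C^\infty$ function $f\ge0$, whose Hessian is bounded and is positive definite off $\Omega$, such that

$$F(x)=K_t\times\{t\}\ \text{ and }\ \nabla_uf(x)=0\ \text{ for }x=(u,t)\in\Omega,\qquad F(x)=\{x\}\ \text{ for }x\notin\Omega.\tag{9}$$

(b) Let $q\ge2$. Suppose the slices are nonempty and $\operatorname{dist}(u,K_t)\le C|s-t|^{2/q}$ whenever $u\in K_s$. Then there is a convex function $f$ with Lipschitz gradient, satisfying (9), such that $f$ and $e^f$ have order $q$ at every point.

*Proof.* (a) We may assume that the ball is $|u|\le1$. Let $\varphi$ be the $C^\infty$ function with $\varphi(r)=0$ for $r\le0$ and $\varphi''(r)=e^{-1/r}$ for $r>0$. For $R>0$ the function $\varphi(|u-c|-R)$ is smooth and convex, and vanishes on the ball $|u-c|\le R$. Its Hessian is bounded, and is positive definite outside that ball.

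Let $(u_0,t_0)\notin\Omega$. Some open ball $|u-c|<R$ contains $K_{t_0}$, while $|u_0-c|>R$. By compactness it contains $K_t$ for $t$ near $t_0$. Put $\phi(u)=\varphi(|u-c|-R)$, and let $\psi(t)\ge0$ be a smooth bump function, positive at $t_0$, with sufficiently small support. Then $\phi\psi$ vanishes on $\Omega$ and is positive at $(u_0,t_0)$. Select a sequence of such pairs so that the open sets $\{\phi_i\psi_i>0\}$, $i\geq1$, cover the complement of $\Omega$.

Let primes denote derivatives in a direction $(v,\tau)$. For $|u|\le2$,

$$(\phi_i^2\psi_i^2)''=2(\phi_i'\psi_i+2\phi_i\psi_i')^2+2\phi_i\phi_i''\psi_i^2+\phi_i^2\big(2\psi_i\psi_i''-6(\psi_i')^2\big)\ \ge\ 2\phi_i\phi_i''\psi_i^2-C_i|\tau|^2 .$$

Let $\chi(u)\ge0$ be smooth, equal to 1 for $|u|\le2$ and to 0 for $|u|\ge3$. Define

$$f(u,t)=|t|^2+\varphi(|u|-1)+\sum_i\varepsilon_i\,\chi\,\phi_i^2\psi_i^2 .$$

On $2\le|u|\le3$ the first two terms together have Hessian at least $\mu I$, for some $\mu>0$. Take $\varepsilon_i>0$ so small that $\varepsilon_iC_i\le2^{-i}$, that the $i$-th summand has Hessian of norm at most $2^{-i-1}\mu$, and that its derivatives of order at most $i$ are bounded by $2^{-i}$.

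Then $f$ is $C^\infty$, and its Hessian is bounded and is positive definite for $|u|\ge2$. For $|u|<2$,

$$f''\ge|\tau|^2+2\sum_i\varepsilon_i\phi_i\phi_i''\psi_i^2 .$$

So $f$ is convex, with positive definite Hessian off $\Omega$.

The function $f-|t|^2$ is nonnegative and vanishes exactly on $\Omega$. At $x=(u_0,t_0)\in\Omega$ we therefore have $\nabla f(x)=(0,2t_0)$ and $h_x=|t-t_0|^2+(f-|t|^2)$. This gives (9).

(b) Let $\gamma$ be the greatest closed convex minorant of the function which equals $|s|^2$ at the points $(u,s)$ with $u\in K_{2s}$, and $+\infty$ elsewhere. Fix $t$ and put $\ell(u,s)=t\cdot s-|t|^2/4$. For $u\in K_{2s}$ the hypothesis gives, with some $c>0$,

$$|s|^2-\ell=|s-t/2|^2\ge\tfrac12|s-t/2|^2+c\operatorname{dist}(u,K_t)^q .$$

The right side is convex and continuous, so it minorizes $\gamma-\ell$. Thus the zero set of $\gamma-\ell$ is $K_t\times\{t/2\}$, and Lemma 1 applies with $g=(0,t)$. At each point of $K_t\times\{t\}$, the function $\hat\gamma$ has this set as its contact set, has gradient $(0,t)$, and has order $q$.

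Let $f$ be the sum of $\hat\gamma$ and the function from (a). Remainders add, so (9) holds, and $f$ has order $q$ on $\Omega$. Off $\Omega$ it has order 2, hence order $q$. By (9), $G(x)=F(x)$ everywhere, so (2) shows that $e^f$ also has order $q$. ∎

**Lemma 3.** For $0\le\alpha\le1$ there is a bounded continuous map $b:\mathbb R^m\to\mathbb R^k$, Hölder of exponent $\alpha$, whose graph has dimension at least $\min\{m/\alpha,\ m+(1-\alpha)k\}$. For $\alpha=0$ this number is read as $m+k$.

*Proof.* For $\alpha=1$ take $b=0$. Otherwise we use fractional Brownian fields. For $0<H<1$, almost every sample $[0,1]^m\to\mathbb R^k$ of index $H$ is Hölder of all exponents below $H$, and its graph has dimension $\min\{m/H,\ m+(1-H)k\}$ ([1]; [8, Chapter 18]).

Place samples with indices $H_i\downarrow\alpha$ on unit cubes at mutual distances at least 1. Scale their values so that their sup norms and $\alpha$-Hölder constants are at most $1/2$. Extend each coordinate to a bounded $\alpha$-Hölder function on $\mathbb R^m$, or to a bounded continuous one if $\alpha=0$. ∎

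The bounds of Section 3 are attained.

**Theorem 4.** Let $q\ge2$. Each of the following holds for some convex $f$ with Lipschitz gradient such that $f$ and $e^f$ have order $q$ everywhere:

(i) $\dim E_j=s(j,q)$, for any given $1\le j<n$;

(ii) $\dim N(f)=n-2/q$, if $n\ge3$;

(iii) $\dim M(f)=s(3,q)$, if $n\ge4$.

In each case there is also a convex $C^\infty$ function for which the set has dimension $n$.

*Proof.* Put $\alpha=2/q$ and $m=n-k$. We apply Theorem 3(b) to slices $K_t=b(t)+K$, where $K\subset\mathbb R^k$ is a convex body. By (1) and (9), $D(u,t)=\operatorname{cone}(K_t-u)\times\{0\}$ on $\Omega$.

(i) Let $k=j$, let $K$ be a simplex with vertex 0, and take $b$ from Lemma 3. Then $E_j$ contains the graph of $b$, whose dimension is at least $s(j,q)$.

(ii) Let $k=2$, let $K$ be the unit disc, and let $b=(\beta,0)$ with $\beta:\mathbb R^{n-2}\to\mathbb R$ from Lemma 3. The graph of $\beta$ has dimension at least $n-1-\alpha$. The cone of a disc at a boundary point is not closed, so $N(f)$ contains the points

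$$\big(\beta(t)+\sqrt{1-r^2},\ r,\ t\big),\qquad|r|\le\tfrac12 .$$

These form a bi-Lipschitz image of the product of that graph with an interval. Its dimension is at least $n-\alpha$ [12, Chapter 8].

(iii) Let $k=3$, let $K$ be a truncated circular cone with apex 0, and take $b$ from Lemma 3. Then $M(f)$ contains the graph of $b$.

Theorem 2 and Corollary 2.1 give the reverse inequalities. For the last assertion take $\alpha=0$ and use Theorem 3(a). ∎

A single program with a varying right-hand side already shows this behaviour.

**Example 1.** Let $n\ge3$, and let $b:\mathbb R^{n-2}\to\mathbb R^2$ be bounded and continuous, with a graph of dimension $n$. Let $f$ be the $C^\infty$ function of Theorem 3(a) for the unit discs centred at $b(t)$. Consider

$$\text{Min } x_2\quad\text{s.t.}\quad f(x)\le r_0,\qquad x_i=r_i\ \ (i\ne2).$$

Each point $x^*=(b(t)+(1,0),\,t)$ is the only feasible solution for a suitable $r$, and $-e_2\in\operatorname{cl}D(x^*)\setminus D(x^*)$. By the proof of Theorem 1, $(DG,\theta)$ is never subconsistent there. These optimal solutions, all missed by the dual criterion, form a set of dimension $n$.

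The next theorem shows how much smoothness makes the exceptional set nowhere dense.

**Theorem 5.** If $f$ is convex and $C^2$, then $N(f)\cup M(f)$ is nowhere dense. For $n\ge3$ there is a convex $f$ with Lipschitz gradient such that $\dim(N(f)\cap B)=n$ for every open ball $B$.

*Proof.* If $f$ is $C^2$, the rank of its Hessian is locally constant on a dense open set. For $x$ in that set, the constant rank theorem shows that the fibre $F(x)$ of $\nabla f$ is a $C^1$ submanifold near $x$. Its tangent cone at $x$ is then a subspace, so $x\notin E_1$.

For the second assertion we first construct a model. Let $0<\varepsilon<1$ and take $b$ from Example 1. By Frostman's lemma [12, Theorem 8.8], its graph carries a nonzero finite measure giving mass at most $r^{n-\varepsilon}$ to each ball of radius $r$. The projection of this measure to the $t$-space has no atoms. Removing small balls about the rational points, we obtain a compact nowhere dense set $Z$ of positive projected measure. The graph over $Z$ then has dimension at least $n-\varepsilon$.

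Apply Theorem 3(a) to the discs with $t\in Z$, the other slices being empty. We get a smooth convex $g\geq0$ with $\dim N(g)\ge n-\varepsilon$. Its Hessian is positive definite off the union of the discs, which is compact and nowhere dense.

List the rational open balls as $B_1,B_2,\dots$, each occurring infinitely often, and start with $f_1=|x|^2$. Suppose $f_i$ is smooth and convex, and the open set $O_i$ where its Hessian is positive definite is dense. Take $x_0\in B_i\cap O_i$, and orthonormal coordinates $(u,t)$ centred at $x_0$ with $\nabla_uf_i(x_0)=0$. Write $f_i=\ell+h$, where $\ell$ is the tangent function at $x_0$. Choose a closed ball $B'\subset B_i\cap O_i$ about $x_0$ on which $|\nabla h|\le2^{-i}$, and choose $\rho>0$ with $h>5\rho$ on its boundary.

Take the model with $\varepsilon=2^{-i}$ and rescale its argument and its values. We can arrange that the union $\Omega_i$ of its discs lies in $\{h<\rho\}$, and that $g\le\rho$ and $|\nabla g|\le2^{-i}$ on $B'$. Let $\zeta$ be a smooth even probability density supported in $[-1,1]$. Put $f_{i+1}=f_i$ outside $B'$, and

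$$f_{i+1}=\ell+\int\max\{h,\ g+(3+r)\rho\}\,\zeta(r)\,dr\quad\text{on }B'.$$

This equals $f_i$ near the boundary of $B'$, and equals $\ell+g+3\rho$ near $\Omega_i$. It is smooth, convex and at least $f_i$. The gradient of the integral is a convex combination of $\nabla h$ and $\nabla g$, and its Hessian dominates the same combination of their Hessians. Thus $|\nabla f_{i+1}-\nabla f_i|\le2^{1-i}$, and $O_{i+1}=O_i\setminus\Omega_i$ is dense.

The functions increase to a $C^1$ convex function $f_\infty$. On $\Omega_i$ its values and gradients are those of $f_{i+1}$. Since $f_\infty\ge f_{i+1}$, the discs remain contact sets, orthogonal to the gradient. Hence $N(f_\infty)$ has dimension $n$ in every ball.

Take $f=\hat f_\infty$. By Lemma 1 and (1), the map $x\mapsto\hat x$ carries $N(f_\infty)$ into $N(f)$. This map is a homeomorphism of $\mathbb R^n$ which does not decrease distances, so $f$ has the required property. ∎

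Finally, the closedness hypothesis need not be a Borel condition on the point. Recall that every Suslin (analytic) subset of $\mathbb R^m$ is the projection of a $G_\delta$ subset of $\mathcal C\times\mathbb R^m$, where $\mathcal C$ is the Cantor set, and that some Suslin sets are not Borel [9, Section 14].

**Theorem 6.** For $n\le3$ the set $N(f)$ is Borel. For $n\ge4$ and every Suslin set $\Sigma\subset\mathbb R^{n-3}$, there is a convex $C^\infty$ function $f$ on $\mathbb R^3\times\mathbb R^{n-3}$ such that $(0,t)\in N(f)$ if, and only if, $t\in\Sigma$.

*Proof.* For a positive integer $i$, let $Q_i$ be the set of $x$ such that $z\in G(x)$ and $|z-x|\le1/i$ imply $2z-x\in G(x)$. The relation $z\in G(x)$ is closed, so the complement of $Q_i$ is the projection of a $\sigma$-compact set. Hence $Q=\bigcup Q_i$ is Borel.

By (1) and repeated doubling, $x\in Q$ exactly when $D(x)$ and $G(x)-x$ agree near 0. This implies that $D(x)$ is closed, and it holds whenever $D(x)$ is finitely generated. So $N(f)$ differs from the complement of $Q$ by a subset of $M(f)$, which is countable for $n\le3$.

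Now let $n\ge4$. Embed $\mathcal C$ as a nowhere dense subset of the unit circle $S^1$, and let $\Gamma\subset\mathcal C\times\mathbb R^{n-3}$ be a $G_\delta$ set projecting onto $\Sigma$. Its complement in $S^1\times\mathbb R^{n-3}$ is a union of closed sets $Z_1,Z_2,\dots$. Put

$$K_t=\operatorname{conv}\Big(\{0\}\cup\bigcup_{i\ge1}\{(v,1)/i:\ (v,t)\in Z_i\}\Big)\subset\mathbb R^3 .$$

The sets in parentheses are uniformly bounded and have a closed graph in $t$. By Carathéodory's theorem the same is true of the $K_t$. Let $f$ be given by Theorem 3(a).

Then $D(0,t)$ is the convex cone in the $u$-space generated by the vectors $(v,1)$ with $v\in S^1$ and $(v,t)\notin\Gamma$. If $t\notin\Sigma$, it is the whole circular cone. If $t\in\Sigma$, it is dense in that cone but omits an extreme ray, so it is not closed. ∎

*Remark.* Additional smoothness can improve Theorem 2. If $f$ is $C^r$ with an integer $r\ge q$, then $E_{1,q}$ is empty. Indeed, for $x\in E_1$ choose a unit vector $\nu$ in the cone (3) and $v\in F(x)-x$ with $\nu\cdot v>0$. Then $\operatorname{dist}(x-\lambda v,F(x))\ge\lambda\,\nu\cdot v$ for $\lambda>0$. But $h_x(x-\lambda v)$ vanishes for $-1\le\lambda\le0$ and is therefore $o(\lambda^r)$, which contradicts (4). We have not determined the best bound for $C^r$ functions with $2\le r<q$.
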